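# A short proof of the completeness of block-wise feature construction

Claude

*Autonomous unpublished manuscript*

**Abstract** The algorithm RELF of Kuželka and Železný assembles tree-like relational features from blocks, pruning reducible and redundant blocks on the way. Its completeness theorem says that the output features are irreducible, and that every feature which is not strictly redundant covers the same examples as some output feature. We prove this from the definitions, using two short lemmas and one loop invariant. The proof allows any order of pruning and any minimum-frequency threshold. We also identify two points where the printed statement and the printed pseudo-code disagree, and show by examples that they must be reconciled.

**Keywords** Inductive logic programming · Propositionalization · Completeness · Exchange argument

## 1 Introduction

A relational data set can be passed to an attribute-value learner once a list of Boolean queries, called features, has been chosen. There are usually far too many features to list. RELF (Kuželka and Železný 2011, henceforth KZ) therefore builds tree-like features from the leaves upwards. It drops a subtree as soon as a conjunction of other subtrees separates the classes at least as well. The main theorem of KZ, their Theorem 7, asserts that nothing useful is lost.

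The published argument is a sketch. It shows that the algorithm without redundancy pruning would enumerate all irreducible features, and refers to earlier results for the pruning. Altogether it rests on four theorems and six lemmas. It leaves to the reader the interaction of the pruning rules: the blocks that replace a discarded block may be discarded later, or may form a reducible combination with their new siblings.

Our proof makes no comparison with the unpruned enumeration. We fix the set of examples to be covered and carry *one* feature covering exactly that set through the run. When the algorithm discards a block that this feature needs, we substitute the blocks that justified the discard. At the end of the run, the feature we hold is in the output. The argument needs no hypergraph reduction, depth bound, count of irreducible features or query evaluation algorithm. Irreducibility of the output takes one further paragraph.

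Two qualifications are needed, because the printed statement is not literally true of the printed pseudo-code. First, the statement treats the two classes symmetrically, whereas the pseudo-code favours the positive class and rejects features that cover no positive example. We prove a one-sided theorem for the pseudo-code as printed, and deduce the full symmetric statement for symmetric pruning. Second, if a template allows one conjunction to be rooted in several ways, irreducibility must refer to the root with which it was built.

Sections 2–4 give the definitions. Section 5 describes the algorithm and states the theorems, and Sect. 6 justifies the two qualifications. Section 7 discusses related work and Sect. 8 concludes. The lemmas and proofs are in the Appendix, which uses no outside result.

## 2 Features and blocks

The notions in Sects. 2–4 are those of KZ, with a few added names. A conjunction is a finite nonempty set of function-free atoms. It is *connected* if any two of its atoms are joined by a chain of atoms in which neighbours share a variable.

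**Definition 1** (Template) A *template* $\tau$ is a finite set $\gamma$ of ground atoms, called *declarations*, whose argument places are marked as inputs ($+$) or outputs ($-$). Its constants are called *types*. Each declaration has at most one input. Moreover, some strict partial order $\prec$ on types satisfies $c\prec c'$ whenever a declaration has input type $c$ and an output type $c'$.

A *typing* of a constant-free conjunction $C$ is a substitution $\theta$ with $C\theta\subseteq\gamma$. It gives each atom a declaration and each variable a type, and it makes each occurrence of a variable an input or an output. A variable is *neutral* if it has exactly one output occurrence and at least one input occurrence.

**Definition 2** (Feature, block) A connected typed conjunction is a *feature* if all its variables are neutral. A connected typed conjunction $B$ is a *block* if one variable $\mathrm p(B)$ occurs just once, as an input, and all others are neutral. The type of $B$ is that of $\mathrm p(B)$.

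Our blocks are the pos blocks of KZ. Features and blocks carry their typings, and we identify those that differ by a renaming of variables.

An atom $a$ is the *parent* of an atom $b$ if some variable is an output of $a$ and the input of $b$. This relation makes every feature or block a rooted tree (Lemma 1). The root has *depth* 1, and a child is one level deeper than its parent. The *part at* $b$ consists of $b$ and all its descendants. It *hangs from* the input variable of $b$, if there is one.

A *family* is a finite nonempty set of blocks of one type. To *graft* a family at a variable $v$ of that type, we add a copy of each member $B$, with $\mathrm p(B)$ renamed to $v$ and all other variables fresh.

## 3 Reducibility

**Definition 3** (H-reducibility) Let $C,D$ be two features or two blocks. An *H-substitution* from $C$ to $D$ is a substitution $\vartheta$ with $C\vartheta\subseteq D$ that preserves the depth of every atom. It need not preserve types. If one exists, we write $C\preceq_H D$. A feature $F$ is *H-reducible* if $F\preceq_H F'\preceq_H F$ for some feature $F'$ with fewer atoms. The features that are not H-reducible form the set $\mathcal F_\tau$.

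A family is *legal* if no two distinct members satisfy $B\preceq_H B'$. We call a feature or block *tidy* if no two distinct parts hanging from the same variable satisfy $B\preceq_H B'$.

## 4 Redundancy

Let $E=E^+\cup E^-$ be a set of interpretations, the positive and negative examples. Conjunctions are read existentially. The *extension* of a feature is $\mathrm{ext}_E(F)=\{I\in E: I\models F\}$. The *domains* of a block $B$ and of a family $S$ are

$$\mathrm{dom}_I(B)=\{c: I\models B\{\mathrm p(B)/c\}\},\qquad \mathrm{dom}_I(S)=\bigcap_{B\in S}\mathrm{dom}_I(B).$$

For a feature, $\mathrm{dom}_I(F)$ is $\{yes\}$ if $I\models F$ and is empty otherwise. We write $X\sqsubseteq Y$ if

$$\mathrm{dom}_I(X)\subseteq\mathrm{dom}_I(Y)\ \text{ for all } I\in E^+,\qquad \mathrm{dom}_I(X)\supseteq\mathrm{dom}_I(Y)\ \text{ for all } I\in E^-.$$

Interchanging the classes reverses this relation.

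**Definition 4** (Redundancy) A feature $F\in\mathcal F_\tau$ is *$E^+$-redundant* if $F\sqsubseteq F'$ for another $F'\in\mathcal F_\tau$. It is *strictly* so if $F'$ can be chosen with a different extension. The notions for $E^-$ use $F'\sqsubseteq F$ instead. A feature is *strictly redundant* if it is redundant for both classes, and strictly so for at least one.

## 5 The algorithm and its completeness

Order the declarations so that each comes after all those whose input type is one of its output types. The order $\prec$ makes this possible. In every feature or block, the declaration of a child then precedes that of its parent.

A *coverage test* is given by a set $T\subseteq E$ and an integer $m\ge0$. A conjunction passes if it holds in at least $m$ members of $T$. Taking $m=0$ switches the test off.

RELF keeps a store of blocks and features, initially empty, and changes it by two kinds of step.

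> **Build($d$).** Take an atom with declaration $d$ and distinct variables. Form all *candidates* obtained by grafting, at each of its outputs, a legal family of stored blocks of the appropriate type. Store the candidates, except that those failing the coverage test may be omitted.
>
> **Discard.** Remove a stored block $B$ such that $B\sqsubseteq S$ for some family $S$ of other stored blocks of its type. Alternatively, remove a stored feature $B$ such that $B\sqsubseteq B'$ for another stored feature $B'$.

An *$E^+$-run* performs Build once for each declaration, in order, with any number of Discard steps after each. It outputs the features left in the store. Each Build adds finitely many objects, so every run terminates. An *$E^-$-run* is defined with $\sqsubseteq$ reversed. A run is *two-sided* if each of its discards can be justified in both directions.

Algorithms 3 and 4 of KZ perform an $E^+$-run with $T=E^+$ and $m=1$. Their filters for equal domains and for redundant blocks are sequences of Discard steps. Algorithm 4 fills the outputs one at a time, which makes no difference: a conjunction becomes a block only when its last output is filled, and the intermediate conjunctions pass the coverage test whenever the finished candidate does.

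**Theorem 1** *Every feature output by an $E^+$-run belongs to $\mathcal F_\tau$. If $F\in\mathcal F_\tau$ is not strictly $E^+$-redundant and passes the coverage test, then the run outputs a feature $G$ with $\mathrm{ext}_E(G)=\mathrm{ext}_E(F)$.*

**Theorem 2** (Completeness) *Let $\mathcal F_{RelF}$ be the output of a two-sided run, or the union of the outputs of an $E^+$-run and an $E^-$-run, with the coverage test off. Then $\mathcal F_{RelF}\subseteq\mathcal F_\tau$, and every $F\in\mathcal F_\tau$ that is not strictly redundant has the same extension as some member of $\mathcal F_{RelF}$. If a coverage test is used, the same holds for all such $F$ that pass it.*

The conclusion of Theorem 2 is that of Theorem 7 in KZ. The following variation on their Example 8 illustrates the central step of our proof.

*Example 1* Take the template $car(-c), load(+c,-l), box(+l), tri(+l)$. The positive example is a car with one load, which is both a box and a triangle. The two negative examples are a car with only a box and a car with only a triangle. Put

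$$B=load(C,L)\wedge box(L)\wedge tri(L),\qquad S=\{load(C,L)\wedge box(L),\ load(C,L)\wedge tri(L)\}.$$

The feature $car(C)\wedge B$ has extension $E^+$. Since $B$ and $S$ have equal domains, RELF may discard $B$. At that moment we switch to the feature obtained by grafting $S$ onto $car(C)$. It is longer, but it has the same extension and can still be built.

## 6 Why the qualifications are needed

The symmetric conclusion cannot be drawn from a single one-sided run, nor for features that the coverage test rejects.

*Example 2* Take the template $r(-x),p(+x),q(+x)$, the positive example $\{r(a),p(a)\}$ and the negative example $\{r(a),q(a)\}$. The three members of $\mathcal F_\tau$ have extensions $E^+$, $E^-$ and $\emptyset$. The second, $r(X)\wedge q(X)$, is not $E^-$-redundant, and hence not strictly redundant. The printed Algorithm 4 rejects it because it covers no positive example. Even with the test off, an $E^+$-run loses it by discarding $q(X)$ in favour of $p(X)$.

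KZ define H-reducibility both for typed features, as we do, and for bare conjunctions, which count as reducible if they are reducible under *some* typing. By Lemma 1, the root determines all depths, through distances along shared variables. The two notions therefore agree when all typings have the same root. The claims about extensions in Theorems 1 and 2 hold under either notion. The inclusion in $\mathcal F_\tau$ can fail under the second.

*Example 3* Take the template $p(-v,-u),q(+u),r(+v),p(+v,-w),q(+w),s(+w)$. Let the positive example be $\{r(a),p(a,b),q(b),s(b)\}$, and let the negative examples be

$$\{p(a,b),q(b),s(b)\}\quad\text{and}\quad\{r(a),p(a,b),q(b),p(a,c),s(c)\}.$$

A feature with extension $E^+$ needs $r(V)$ to exclude the first negative example, and $p(V,W)\wedge q(W)\wedge s(W)$ to exclude the second. The only such member of $\mathcal F_\tau$ is

$$F=p(V,U)\wedge q(U)\wedge r(V)\wedge p(V,W)\wedge q(W)\wedge s(W),$$

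so RELF outputs $F$. Now add the declarations $p(+x,-w)$ and $r(-x)$, and process them last. The printed algorithm discards only objects made by the latest Build, so it still outputs $F$. But $F$ now has a second typing, rooted at $r(V)$, under which the substitution $\{U/W\}$ reduces it.

## 7 Related work

The algorithm and the theorem are due to Kuželka and Železný. Their method first appeared in Kuželka and Železný (2009), and the wider line of work is the subject of Kuželka (2013). Our comparison is with the journal version, and we know of no later simplification of its proof. Lemma 2(a) below is essentially their Theorem 5. They obtain it by induction along an evaluation algorithm, whereas we cut the query at one variable, as in the semijoin method of Yannakakis (1981). Redundancy of features goes back to Lavrač et al. (1999).

Detecting reducibility by comparing siblings is the idea of Theorem 2 in KZ. It is also familiar from reduced concept descriptions (Küsters 2001) and tree pattern minimization (Amer-Yahia et al. 2001). We reprove what we need by looking at a highest atom moved by a substitution.

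Pruning by dominance is classical in branch and bound (Ibaraki 1977). Pruning blocks with equal domains corresponds to observational equivalence in program synthesis (Albarghouthi et al. 2013; Udupa et al. 2013), whose interaction with bottom-up enumeration is studied by Meyer and Tepe (2025). In RELF, a block may give way to a whole family that is not equivalent to it, and only legal families are grafted. The form of our invariant is borrowed from the usual correctness proof for minimum spanning tree algorithms, which maintains an optimal solution consistent with all decisions made so far (Tarjan 1983).

## 8 Conclusions

The completeness of RELF follows by keeping a single feature constructible throughout the run. Each discard supplies the replacement that this feature needs, so the pruning rules can be checked one step at a time. The same argument covers every pruning order, tie-breaking rule and frequency threshold.

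## Appendix: Theorems and proofs

**Lemma 1** *In a feature or block, the parent relation is a rooted tree. Distinct atoms sharing a variable are parent and child, or siblings with the same input. Every proper part is a block and shares with the remaining atoms only the variable from which it hangs.*

*Proof* An atom has at most one input and a variable has at most one output occurrence, so an atom has at most one parent. Input types strictly decrease in $\prec$ along a chain of parents, so every such chain ends at a parentless atom.

A neutral variable occurs once as an output of some atom, and otherwise only as the input of children of that atom. This proves the second claim. It follows that atoms sharing a variable lead to the same parentless atom, which is unique by connectedness.

Finally, the variable from which a proper part hangs occurs in that part just once. Every other variable of the part has its output occurrence, and hence all its occurrences, inside the part. □

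Being parentless, the root of a feature has no input, and the root of a block $B$ is the atom containing $\mathrm p(B)$.

**Lemma 2** (Exchange) *Let $B$ be a part of a feature $G$, hanging from $v$.*

(a) *If $S$ is a family of the type of $B$ and $B\sqsubseteq S$, then deleting $B$ and grafting $S$ at $v$ gives a feature $G'$ with $G\sqsubseteq G'$.*

(b) *If $B\preceq_H B'$ for another part $B'$ hanging from $v$, then $G\setminus B$ is a feature with the same extension as $G$.*

*Proof* In both cases $v$ still has an input occurrence, so the result is a feature. Put $R=G\setminus B$.

(a) Since $R$ and $B$ share only $v$,

$$I\models G\iff I\models R\{v/c\}\ \text{ for some } c\in\mathrm{dom}_I(B).$$

The same holds for $G'$ with $\mathrm{dom}_I(S)$ in place of $\mathrm{dom}_I(B)$. Hence $B\sqsubseteq S$ gives $G\sqsubseteq G'$.

(b) An H-substitution $\vartheta$ from $B$ to $B'$ maps root to root, so it sends some variable of the root of $B$ to $v$. That variable is not an output of the root, because those also occur at depth 2 in $B$, whereas $v$ occurs only at depth 1 in $B'$. Thus $v\vartheta=v$. Extended by the identity on the variables of $R$, the substitution maps $G$ into $R$. As $R\subseteq G$, the two are logically equivalent. □

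**Theorem 1** *Every feature output by an $E^+$-run belongs to $\mathcal F_\tau$. If $F\in\mathcal F_\tau$ is not strictly $E^+$-redundant and passes the coverage test, then the run outputs a feature $G$ with $\mathrm{ext}_E(G)=\mathrm{ext}_E(F)$.*

*Proof* **Irreducibility.** Build grafts only legal families of stored blocks, so everything stored is tidy. Suppose that a stored feature $G$ is H-reducible. Composing the two H-substitutions gives an H-substitution $\vartheta$ from $G$ onto a proper subset of $G$. Let $a$ be an atom of least depth with $a\vartheta\ne a$. It is not the root, which is alone at depth 1. Its parent is fixed, and therefore so is its input variable $v$. Thus $a\vartheta$ contains $v$ and has the depth of $a$, so it also has input $v$. By Lemma 1, $\vartheta$ maps children to children, since it preserves depths and the sharing of variables. Hence it is an H-substitution from the part at $a$ to the part at $a\vartheta$, contradicting tidiness.

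**Completeness.** Call a feature a *witness* if it has the same extension as $F$. We first note that

$$\text{if $G$ is a witness and $G'$ is a feature with $G\sqsubseteq G'$, then $G'$ is a witness.}\tag{1}$$

Indeed, a smallest feature $F'$ with the extension of $G'$ is not H-reducible under any typing, since H-substitutions in both directions give equal extensions. So $F\sqsubseteq F'\in\mathcal F_\tau$, and the hypothesis on $F$ forces $\mathrm{ext}_E(F')=\mathrm{ext}_E(F)$.

At a given moment, call an atom *reached* if Build has been performed for its declaration. Children of reached atoms are reached, as are all atoms of stored objects. The *frontier* of a feature consists of its maximal parts with a reached root. These parts are pairwise disjoint. We prove the invariant

> *there is a witness all of whose frontier parts are stored.*

Initially $F$ is such a witness, because its frontier is empty. Let $G$ be such a witness before some step, chosen with as few atoms as possible.

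*The step is Build($d$).* The parts that enter the frontier are those at atoms with declaration $d$. Let $a$ be such an atom. The parts hanging from its outputs belong to the old frontier, so they are stored. At each output they form a legal family, since otherwise Lemma 2(b) would give a smaller witness satisfying the invariant. The variables of $a$ are distinct, because output occurrences are unique and $a$ is not its own parent. So the part at $a$ is a candidate. Being a subset of $G$, it holds in every example covered by $F$. It therefore passes the coverage test and is stored.

*The step discards $B$.* If $B$ is not a frontier part of $G$, keep $G$. If $B=G$, take the stored feature that justifies the discard, which is a witness by (1). Otherwise $B$ is a block, discarded in favour of a family $S$. Replace each copy of $B$ on the frontier of $G$ by $S$, one at a time. By Lemma 2(a) and (1), the result is a witness. Its frontier consists of members of $S$ and old frontier parts other than $B$, all of which remain stored.

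At the end of the run every atom is reached. The witness is then its own frontier part, so it is in the output. □

**Theorem 2** (Completeness) *Let $\mathcal F_{RelF}$ be the output of a two-sided run, or the union of the outputs of an $E^+$-run and an $E^-$-run, with the coverage test off. Then $\mathcal F_{RelF}\subseteq\mathcal F_\tau$, and every $F\in\mathcal F_\tau$ that is not strictly redundant has the same extension as some member of $\mathcal F_{RelF}$. If a coverage test is used, the same holds for all such $F$ that pass it.*

*Proof* Theorem 1 also holds with the classes interchanged, and a two-sided run is a run of both kinds. This gives the inclusion. A feature that is both strictly $E^+$-redundant and strictly $E^-$-redundant is strictly redundant. So $F$ lacks one of these two properties, and Theorem 1 applies for the corresponding class. □

*Remark* KZ also allow a stored block to be grafted under any other typing it admits. This only adds candidates, so the invariant is unaffected. The added candidates are tidy, because the tree of a block does not depend on its typing: the root is the atom containing the only variable that occurs once.
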